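# Optimal Estimation of Network Effects in Short and Sparsely Observed Matrix-Valued Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the matrix network autoregression of Zhu, Wang, Li and Ma (2023), with $m$ node-specific network effects, $T$ transitions and observation rate $c_p$. Their normal limit contains a bias and requires $Tc_p^4\to\infty$. For networks with bounded degrees and no hubs, we construct an estimator that is asymptotically normal around the true value as soon as $mTc_p^2\to\infty$. This holds for every $T\ge1$, so two incomplete matrices suffice. For $T\ge2$ the degrees may grow. With degrees of order $d$, the error of each effect has order $\{d/(mTc_p^2)\}^{1/2}$, and the maximal error is larger by a factor $(\log m)^{1/2}$. Matching lower bounds show that both rates, and the resulting thresholds for consistency, are optimal. We assume neither a low rank intercept, nor mixing of the networks, nor local convexity of an objective function.

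**KEY WORDS:** Fixed effects; Incomplete matrix observations; Minimax rate; Network autoregression; Short panels.

## 1 Introduction

The ratings that users give to the districts of a city form a matrix at each date. So do the sales of a group of firms in a group of markets. In such data the rows and the columns often carry their own networks, the record is short, and most entries are missing. A basic task is to measure how strongly each row and each column responds to its neighbors.

Zhu et al. (2023), abbreviated ZWLM, extended the network autoregression of Zhu et al. (2017) to this setting. Let $m$ be the total number of rows and columns, $T$ the number of transitions and $c_p$ the observation rate. Their Theorem 1 states that a profile least squares estimator is asymptotically normal at rate $\sqrt{mT}c_p$, with a bias of order $(\log m)^{2K}/(Tc_p)$. Here $K$ is a mixing index of the networks. Their Theorem 5 removes the bias by repeated correction. Both theorems rest on a condition that implies
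$$Tc_p^4/(\log m)^{2K}\to\infty. \tag{1.1}$$
Three issues remain. First, (1.1) excludes short series, however large the matrices are. Second, it demands dense observation. The Yelp data of ZWLM have nine periods and observation rates below $0.3$, so $Tc_p^4<0.1$ there. Third, no lower bound shows what is necessary.

Related work does not resolve these issues. Partially observed vector autoregressions without intercepts are studied by Jalali and Willett (2018), Dalle and De Castro (2021) and Ruwanpathirana et al. (2026). Dalle and De Castro show that the order $1/(c_p\sqrt T)$ is optimal for sparse transition matrices. The result of Ruwanpathirana et al. for an $m$-dimensional subspace of transition matrices requires $T\gtrsim m/c_p^4$. For unbalanced network panels, Wang et al. (2025) obtain a centered limit for common coefficients when $T^3$ dominates the number of nodes. Kuersteiner and Prucha (2020) allow fixed $T$, with complete data and finitely many parameters.

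We replace (1.1) by a necessary and sufficient condition. For bounded-degree networks without hubs, it is
$$mTc_p^2\to\infty. \tag{1.2}$$
Under (1.2), our estimator is asymptotically normal and needs no bias correction. If (1.2) fails, no estimator is consistent. When $T\asymp m$, the admissible observation rate thus falls from about $m^{-1/4}$ to $m^{-1}$. When $T=1$, any rate $c_p\gg m^{-1/2}$ is enough. We also determine the effect of growing degrees and the minimax rate in the maximum norm.

Several ingredients are borrowed. Differencing out fixed effects goes back to Anderson and Hsiao (1981), and differenced instruments for a level equation to Arellano and Bover (1995). Quadratic moments with zero-diagonal matrices are standard in spatial econometrics (Lin and Lee, 2010). Our weighting of second moments follows Loh and Wainwright (2012) and ZWLM. Sample splitting is used as in Chernozhukov et al. (2018). Our moment bound for incomplete quadratic forms is a variant of the sparse Hanson–Wright inequalities of Zhou (2019) and He et al. (2024).

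The main difficulty is that the equation for one row effect contains every column effect. When $Tc_p^2$ is bounded, the coefficients of these column effects do not concentrate, and they are dependent on the estimation errors. We show that their total contribution is nevertheless negligible.

Section 2 describes the model and Section 3 the estimator. The theorems are in Section 4, and Section 5 lists open questions. The Appendix contains the proofs.

## 2 Model and Notations

Let $Y_t\in\mathbb R^{N_1\times N_2}$ be the causal, covariance stationary solution of
$$Y_t=\Lambda W_1Y_{t-1}+Y_{t-1}W_2\Gamma+\Xi+\mathcal E_t. \tag{2.1}$$
Here $\Lambda=\mathrm{diag}(\lambda)$, $\Gamma=\mathrm{diag}(\gamma)$ and the intercept $\Xi$ are unknown, and $\mathcal E_t=(\varepsilon_{ijt})$ is noise. The known matrices $W_1$ and $W_2$ are obtained from binary adjacency matrices with zero diagonals, by normalizing rows and columns respectively.

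The target is $\theta=(\lambda^\top,\gamma^\top)^\top\in\mathbb R^m$, where $m=N_1+N_2$. We write $i$ for a row node, $j$ for a column node and $r$ for either. The degree $d_r\ge1$ counts the nonzero entries in the corresponding row of $W_1$ or column of $W_2$. Put $d=\max_rd_r$.

A *cell* is a triple $a=(i,j,t)$ with $0\le t\le T$. We observe $R_a$ and $R_aY_a$, where the $R_a\sim\mathrm{Bernoulli}(p_a)$ are independent of each other and of the noise.

**Remark 1.** ZWLM take $\Xi$ to be a covariate term plus a low rank matrix, and $p_a$ to be logistic in the row covariates. Both choices are special cases of the above.

**General Notations.** Let $y_t=\mathrm{vec}(Y_t)$ and $\varepsilon_t=\mathrm{vec}(\mathcal E_t)$, and let $y$ stack $y_0,\dots,y_T$. Coordinate vectors are denoted by $e_r$, $e_a$ and so on. Define matrices $G_r$ by
$$G_i\,\mathrm{vec}(Y)=\mathrm{vec}(e_ie_i^\top W_1Y),\qquad G_j\,\mathrm{vec}(Y)=\mathrm{vec}(YW_2e_je_j^\top).$$
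Put $G(x)=\sum_rx_rG_r$, so that $G=G(\theta)$ is the transition matrix of $y_t$. On stacked vectors these matrices act block by block. Finally, let
$$D_r=\frac{mT}{d_r},\qquad s_r=\Big(\frac{d_r}{mTc_p^2}\Big)^{1/2},\qquad s=\max_rs_r .$$
Limits are taken as $m\to\infty$ along an arbitrary sequence of models.

**Notation of Norms.** We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{L_q}$ for moments. The largest absolute row or column sum of $M$ is $\|M\|_+$, so $\|M\|\le\|M\|_+$. We also write $\|x\|_D^2=\sum_rD_rx_r^2$ and $\|x\|_{D^{-1}}^2=\sum_rx_r^2/D_r$.

## 3 Model Estimation

### 3.1 Unbiased Estimating Equations

Define a response $Fy$, a regressor $Ly$ and an instrument $Hy$ by
$$
\begin{aligned}
T\ge2:&\quad Fy=(y_t-y_{t-1})_{t=2}^T,\qquad Ly=Hy=(y_{t-1}-y_{t-2})_{t=2}^T;\\
T=1:&\quad Fy=-y_1,\qquad Ly=-y_0,\qquad Hy=y_1-y_0 .
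\end{aligned}
$$
Then
$$E\langle G_rHy,\ Fy-GLy\rangle=0\quad\text{for every }r. \tag{3.1}$$
Indeed, the residual is $\varepsilon_t-\varepsilon_{t-1}$ when $T\ge2$, and $-\mathrm{vec}(\Xi)-\varepsilon_1$ when $T=1$. Since $E(Hy)=0$, each block contributes $-\mathrm{tr}\{G_r\,\mathrm{cov}(\varepsilon_t)\}$. This vanishes because $G_r$ has zero diagonal and the noise entries are independent.

Now let $O_a\sim\mathrm{Bernoulli}(\pi_a)$ be independent indicators, which we call a *mask*. Put $\pi_{ab}=\pi_a\pi_b$ for $a\ne b$ and $\pi_{aa}=\pi_a$. An unbiased substitute for $y^\top My$ is
$$Q(M)=\sum_{a,b}M_{ab}Y_aY_b\,O_aO_b/\pi_{ab}.$$
We define
$$S_r(\vartheta)=Q\big[H^\top G_r^\top\{F-G(\vartheta)L\}\big],\qquad \widehat J_{rr'}=Q(H^\top G_r^\top G_{r'}L),\qquad J=E\widehat J.$$
Writing $S=S(\theta)$, we have $ES=0$ and $S(\vartheta)=S-\widehat J(\vartheta-\theta)$. For distinct nodes of the same type, $G_r^\top G_{r'}=0$ and hence $\widehat J_{rr'}=0$.

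### 3.2 Two-Step Estimation Procedure

Give every cell an independent label $\ell_a$, uniform on $\{1,2\}$. Fold $f$ has the mask $O_a^{(f)}=R_a1\{\ell_a=f\}$, with $\pi_a=p_a/2$. A superscript $(f)$ indicates that this mask is used.

Let $\widehat p_a^{(f)}$ be an estimate of $p_a$ based on the labels and on the indicators $R_b$ with $\ell_b=f$. We write $\widetilde S^{(f)}$ and $\widetilde J^{(f)}$ for $S^{(f)}$ and $\widehat J^{(f)}$ with these estimates inserted.

**Step 1.** Let $\phi(u)=\max_{|x|\le1}(xu-x^2/2)$ be the Huber function. Compute the pilot estimator
$$\check\theta\in\arg\min_{\vartheta\in[-1,1]^m}\sum_rD_r\,\phi\big\{\widetilde S_r^{(1)}(\vartheta)/D_r\big\}. \tag{3.2}$$

**Step 2.** For each $r$, let $\widehat\theta_r$ be the projection onto $[-1,1]$ of
$$\check\theta_r+\widetilde S^{(2)}_r(\check\theta)\big/\widetilde J^{(2)}_{rr}. \tag{3.3}$$
Set $\widehat\theta_r=0$ if the denominator is not positive.

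Problem (3.2) is convex even when $\widetilde J^{(1)}$ is indefinite. Neither step has a tuning parameter.

## 4 Theoretical Properties

### 4.1 Technical Conditions

The constants $C_0\ge1$ and $\kappa\in(0,1)$ below are fixed.

**Assumption 1 (Distribution).** The $\varepsilon_{ijt}$ are independent and centered, with variances $\sigma_{ij}^2\ge1/C_0$. Moreover, $E\exp(u\varepsilon_{ijt})\le\exp(C_0u^2)$ for all real $u$.

**Assumption 2 (Network Structure).** There is $\omega\ge1$, possibly depending on $m$, such that $\|(W_1^h)^\top\mathbf 1\|_\infty\le\omega$ and $\|W_2^h\mathbf 1\|_\infty\le\omega$ for all $h\ge1$. If $T=1$, then also $d\le\omega$.

**Assumption 3 (Missing Rate).** We have $c_p\le p_a\le C_0c_p$. For a deterministic sequence $\zeta\ge0$ and $f=1,2$, the event
$$\mathcal P_f=\Big\{\max_a|\widehat p^{(f)}_a/p_a-1|\le\zeta s/d\Big\}$$
has probability tending to one.

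**Assumption 4 (Stationarity).** With $\kappa_1=\|\lambda\|_\infty$ and $\kappa_2=\|\gamma\|_\infty$, we have $\kappa_1+\kappa_2\le\kappa$.

**Assumption 5 (Uniform Boundedness).** We have $\max_{i,j}|\Xi_{ij}|\le C_0$ and $1/C_0\le N_1/N_2\le C_0$.

Assumption 1 allows skewed and heteroskedastic noise, which ZWLM exclude.

Assumption 2 limits the influence of hubs, and by "no hubs" we mean that $\omega$ is bounded. For an undirected network, reversibility bounds the sums in this assumption by the ratio of the largest to the smallest degree. Lattices, bipartite graphs and disconnected graphs are therefore allowed. The network assumption of ZWLM bounds these sums by a multiple of $(\log m)^K+m\varpi$, where $\varpi$ is the largest stationary probability of their two chains.

Assumption 3 holds with $\zeta=0$ when the $p_a$ are known. It holds with $\zeta=(d/m)^{1/4}$ for logistic maximum likelihood with finitely many bounded covariates, under the eigenvalue condition in Assumption 8 of ZWLM. In that case the concave log-likelihood has score $O_p\{(m^2Tc_p)^{1/2}\}$ and curvature of order $m^2Tc_p$ near the truth. The relative error of $\widehat p_a$ is thus $O_p\{(m^2Tc_p)^{-1/2}\}$.

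Our conditions and those of ZWLM are not formally nested. We use the upper bound $p_a\le C_0c_p$ to prove that the limit is nondegenerate, which they assume. We also restrict the growth of $d$ and $\omega$ below.

### 4.2 Asymptotic Normality and Uniform Error Bound

Let $\Delta=s+d/m+\zeta$. Our sample size condition is
$$\omega^{a_0}\Delta\to0, \tag{4.1}$$
where $a_0$ is a sufficiently large absolute constant. Its value is irrelevant when $\omega$ is bounded.

**Theorem 1 (Asymptotic Normality).** *Suppose Assumptions 1–5 and (4.1) hold, with any $T\ge1$. Let $\eta\in\mathbb R^m\setminus\{0\}$ satisfy $\sum_r|\eta_r|s_r\le C_0(\sum_r\eta_r^2s_r^2)^{1/2}$. Put $V_\eta=\mathrm{var}(\sum_r\eta_rS_r^{(2)}/J_{rr})$. Then*
$$V_\eta^{-1/2}\,\eta^\top(\widehat\theta-\theta)\to_dN(0,1),\qquad \omega^{-a_0}\lesssim \frac{V_\eta}{\sum_r\eta_r^2s_r^2}\lesssim\omega^{a_0}.$$

For bounded $d$ and $\omega$, with known or logistic $p_a$, condition (4.1) is exactly (1.2). Theorem 1 then covers the contrasts treated by ZWLM, at their rate $\sqrt{mT}c_p$ and with no bias term. If $d$ and $\omega$ grow like powers of $\log m$, it suffices that $mTc_p^2$ exceed a power of $\log m$.

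In the sparse regime the variance has a simple estimator. Let $\vartheta^{[r]}$ be $\check\theta$ with its $r$th entry replaced by $\widehat\theta_r$. Put $\widehat M=H^\top G_r^\top\{F-G(\vartheta^{[r]})L\}$ and $\widehat Z_a=2O^{(2)}_aY_a/\widehat p^{(2)}_a$, and define
$$\widehat V_r=\sum_{a<b}(\widehat M_{ab}+\widehat M_{ba})^2\widehat Z_a^2\widehat Z_b^2 .$$

**Corollary 1.** *Under the conditions of Theorem 1, if $\omega^{a_0}c_p\to0$, then for any sequence of nodes $r$,*
$$\widetilde J^{(2)}_{rr}\,\widehat V_r^{-1/2}(\widehat\theta_r-\theta_r)\to_dN(0,1).$$

The next theorem controls all $m$ effects at once.

**Theorem 2 (Uniform Error Bound).** *Suppose Assumptions 1–5 and (4.1) hold, and $\omega^{a_0}s\sqrt{\log m}\to0$. Then*
$$\max_r|\widehat\theta_r-\theta_r|/s_r=O_p\big(\omega^{a_0}\sqrt{\log m}\big).$$

### 4.3 Lower Bounds and Sharp Thresholds

The following bound holds for each admissible pair of networks. It remains valid when the intercept, the noise law and the $p_a$ are known.

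**Theorem 3 (Lower Bound).** *Suppose Assumptions 2 and 5 hold with $\omega\le C_0$. Let $\Xi=0$, $p_a\le C_0c_p$, and let the noise be standard normal. Let $\mathcal S$ be a nonempty set of nodes of one type with no links among them. There is $c_1>0$, depending only on $C_0$ and $\kappa$, such that*
$$\inf_{\bar\theta}\sup_\theta P_\theta\Big[\max_{r\in\mathcal S}|\bar\theta_r-\theta_r|\ge c_1\min\Big\{1,\ \sqrt{\log(1+|\mathcal S|)}\,\min_{r\in\mathcal S}s_r\Big\}\Big]\ge\frac14 .$$
*The infimum is over all estimators, and the supremum is over $\theta$ satisfying Assumption 4.*

In the next statement, consistency is meant uniformly over the parameters and noise laws allowed by the assumptions.

**Corollary 2 (Sharp Thresholds).** *Suppose Assumptions 1–5 hold with bounded $\omega$ and $\zeta\to0$. Suppose also that $\min_rd_r\asymp d\le m^{1-c_2}$ for a fixed $c_2>0$.*

*(a) A given effect $\theta_r$ can be estimated consistently if and only if $mTc_p^2/d\to\infty$. The minimax rate is then $\{d/(mTc_p^2)\}^{1/2}$, and $\widehat\theta_r$ attains it with a centered normal limit.*

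*(b) The vector $\theta$ can be estimated consistently in the maximum norm if and only if $mTc_p^2/(d\log m)\to\infty$. The minimax rate is then $\{d\log m/(mTc_p^2)\}^{1/2}$, and $\widehat\theta$ attains it.*

The requirement $T\ge1$ is also necessary. With $\Xi=0$ and standard normal noise, $y_0\sim N\{0,\sum_hG^h(G^h)^\top\}$. A single matrix therefore cannot distinguish $\theta$ from $-\theta$.

## 5 Concluding Remarks

Under the conditions of Corollary 2, the effective sample size for a network effect is $mTc_p^2/d$. A centered normal limit is available whenever this number diverges, and the length of the series matters only through it.

Several questions remain open. Our optimality statements concern rates, and sample splitting loses a constant factor in the variance. We have given a variance estimator only for $c_p\to0$. The dependence on $\omega$ has not been optimized, and for $T=1$ neither has the dependence on $d$. Finally, we have not revisited the estimation of $\Xi$.

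## Appendix: Technical Proofs

### A.1 Preliminaries

Throughout, $C$ denotes a quantity of the form $C'\omega^{a'}$, where $C'$ depends only on $(C_0,\kappa)$ and $a'$ is absolute. The letter $c$ denotes a positive absolute exponent. Both may change between lines. We take $a_0$ so large that each of the finitely many quantities $C\Delta^c$ below tends to zero. Moment orders satisfy $q\ge2$. Put
$$v_r=\sqrt{D_r}/c_p=D_rs_r,\qquad \rho=\sqrt m/c_p .$$
Note that $\Delta\ge1/m$ and
$$\|x\|_\infty\le\|x\|\le c_ps\|x\|_D. \tag{A.1}$$

We use four standard results. They extend to infinitely many innovations by truncation.

**(T1)** The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian bound for linear forms give, under Assumption 1,
$$\|\varepsilon^\top A\varepsilon-E\varepsilon^\top A\varepsilon+u^\top\varepsilon\|_{L_q}\le C\{\sqrt q(\|A\|_F+\|u\|)+q\|A\|\}.$$

**(T2)** Let $f\ge0$ be a separately convex, $\beta$-Lipschitz function of independent $[0,1]$-valued variables. Then $\mathrm{var}(f)\le\beta^2$ and $\|f\|_{L_q}\le Ef+C\beta\sqrt q$ (Boucheron et al., 2013, Theorems 3.17 and 6.10). We apply this to norms of *multi-affine* maps, that is, maps affine in each coordinate.

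**(T3)** Let $g$ be a function of independent variables, and let $g^{(a)}$ be its value after the $a$th is resampled. The Efron–Stein inequality is $\mathrm{var}(g)\le\frac12\sum_aE(g-g^{(a)})^2$. Its moment version (Boucheron et al., 2005, Theorem 2) gives
$$\|g-Eg\|_{L_q}\le C\sqrt q\,\Big\|\Big\{\sum_a(g-g^{(a)})^2\Big\}^{1/2}\Big\|_{L_q}.$$

**(T4)** Suppose the conditional variances of a martingale difference array sum to $\sigma^2+o_p(1)$, with $\sigma^2$ constant, and its fourth moments sum to $o(1)$. Then its sum converges in law to $N(0,\sigma^2)$ (Hall and Heyde, 1980, Corollary 3.1).

The row part and the column part of $G$ commute. Hence
$$|(G^h)_{(i,j),(k,l)}|\le\sum_{u+w=h}\binom hu\kappa_1^u\kappa_2^w(W_1^u)_{ik}(W_2^w)_{lj}, \tag{A.2}$$
and $\|G^h\|_+\le\omega^2\kappa^h$. We can therefore write $y=\mu+\Psi\varepsilon$, where $\varepsilon$ lists all innovations up to time $T$. Here $\|\Psi\|_+\le C$, $\|\mu\|_\infty\le C$, and $\mu$ is constant in time.

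Call a symmetric matrix $M$ *admissible* if $|(M\mu)_a|\le C\|Me_a\|$ for all $a$. The form $Q(M)$ depends only on the symmetric part of $M$. Define
$$M(x)=H^\top G(x)^\top(F-GL),\qquad M(x,z)=H^\top G(x)^\top G(z)L,$$
so that $x^\top S=Q\{M(x)\}$ and $x^\top\widehat Jz=Q\{M(x,z)\}$.

**Lemma 1.** *For either fold and all $x,z\in\mathbb R^m$, the following hold.*

*(a) $x^\top Jx\ge\|x\|_D^2/C$ and $|x^\top Jz|\le C\|x\|_D\|z\|_D$.*

*(b) The symmetric parts of $M(x)$ and $M(x,z)$ are admissible, and*
$$\|M(x)\|_F\le C\|x\|_D,\qquad \|M(x)\|_+\le C\|x\|_\infty,$$
$$\|M(x,z)\|_F\le C\min(\|x\|_D\|z\|_\infty,\|x\|_\infty\|z\|_D),\qquad\|M(x,z)\|_+\le C\|x\|_\infty\|z\|_\infty .$$

*(c) $\mathrm{var}(x^\top S)\ge\|x\|_D^2/(Cc_p^2)$.*

*Proof.* The $G_r$ have disjoint supports, with $\|G_i\|_F^2=N_2/d_i$ and $\|G_j\|_F^2=N_1/d_j$. Thus $T\|G(x)\|_F^2\asymp\|x\|_D^2$. Also $\|G(x)\|_+\le2\omega\|x\|_\infty$. These facts give the norm bounds in (b). Since $H\mu=0$, they also give the upper bound in (a).

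For $T\ge2$, all three filters annihilate $\mu$, so admissibility is trivial. For $T=1$, each row and column of $G(x)$ has at most $2\omega d\le C$ nonzero entries. Admissibility then follows from the Cauchy–Schwarz inequality.

For $T\ge2$ we have $x^\top Jx=E\|G(x)Hy\|^2$. For $T=1$, the identity $E\|G(x)y_1\|^2=E\|G(x)y_0\|^2$ gives $x^\top Jx=\frac12E\|G(x)Hy\|^2$. In each block of $Hy$, the latest innovation contributes at least $\|G(x)\|_F^2/C_0$. This proves (a).

For (c), expand $Q(M)$ in the independent variables $O_a/\pi_a-1$, conditionally on $y$. The terms are orthogonal, and those of degree two give
$$\mathrm{var}\,Q(M)\ge\sum_{a<b}(M_{ab}+M_{ba})^2E(Y_a^2Y_b^2)(\pi_a^{-1}-1)(\pi_b^{-1}-1). \tag{A.3}$$
We have $\pi_a^{-1}-1\ge1/(C_0c_p)$. For cells at different times, conditioning on the past gives $E(Y_a^2Y_b^2)\ge C_0^{-2}$.

If $T\ge2$, the part of $y^\top M(x)y$ coupling $y_t$ with $y_{t-2}$ is $-y_t^\top G(x)y_{t-2}$, and (c) follows. If $T=1$, the part coupling $y_1$ with $y_0$ is $y_1^\top Ny_0$, where $N=G(x)+G(x)^\top G$. Since $N-N^\top G=G(x)-G^\top G(x)G$,
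$$G(x)=\sum_{h\ge0}(G^\top)^h(N-N^\top G)G^h.$$
Thus $\|G(x)\|_F\le C\|N\|_F$, and (c) follows again. ∎

By part (a), $\|J^{-1}u\|_D\le C\|u\|_{D^{-1}}$, and the same holds with $J^\top$ in place of $J$.

### A.2 Incomplete Quadratic Forms

The next lemma adapts the martingale argument of Kelejian and Prucha (2001) to variables with small variances.

**Lemma 2.** *Let $\xi_a$ be independent and centered, with variances $\sigma_a^2\le C_1$ and $E|\xi_a|^k\le C_1\sigma_a^2$ for $3\le k\le8$, where $C_1$ is fixed. Let $P=u^\top\xi+\xi^\top A\xi-E\xi^\top A\xi$, with $A$ symmetric and $\|u\|_\infty+\|A\|_+\le\beta$. Put*
$$w^2=\sum_a\sigma_a^2\Big(u_a^2+A_{aa}^2+\sum_{b\ne a}A_{ab}^2\sigma_b^2\Big).$$
*If $\beta w\to0$ and $\mathrm{var}(P)$ is bounded, then $Ee^{\mathrm itP}-e^{-t^2\mathrm{var}(P)/2}\to0$ for each real $t$.*

*Proof.* Put $l_a=u_a+2\sum_{b<a}A_{ab}\xi_b$. The martingale differences of $P$ are $\xi_al_a+A_{aa}(\xi_a^2-\sigma_a^2)$. Expanding the fourth power gives $El_a^4\lesssim\beta^2El_a^2$, so their fourth moments sum to $O(\beta^2w^2)$.

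Up to an additive constant, their conditional variances sum to $\sum_a\{\sigma_a^2l_a^2+2A_{aa}E(\xi_a^3)l_a\}$. Resampling $\xi_b$ changes this sum by
$$2(\xi_b-\xi_b')\sum_{a>b}A_{ab}\{\sigma_a^2(l_a+l_a')+2A_{aa}E\xi_a^3\}.$$
We have $E\{(\xi_b-\xi_b')^2l_a^2\}\lesssim El_a^2$. By Cauchy–Schwarz, the mean square of the change is therefore at most a multiple of $\beta\sum_a|A_{ab}|\sigma_a^2(El_a^2+A_{aa}^2)$. By (T3), the sum of conditional variances has variance $O(\beta^2w^2)$. Now apply (T4) along subsequences on which $\mathrm{var}(P)$ converges. ∎

**Lemma 3.** *Let $M$ be admissible, and let the mask be independent of $y$ with $\pi_a\ge c_p/2$. Put $Q=Q(M)$, $v=\|M\|_F/c_p$ and $\beta=\|M\|_+/c_p^2$.*

*(a) $\|Q-EQ\|_{L_q}\le C(\sqrt q\,v+q\beta)$.*

*(b) If $\omega^{a'}v\beta/\mathrm{var}(Q)\to0$ for a sufficiently large absolute $a'$, then $(Q-EQ)/\mathrm{var}(Q)^{1/2}\to_dN(0,1)$.*

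*Proof.* For $o$ in the unit cube, put $o_{ab}=o_ao_b$ for $a\ne b$, $o_{aa}=o_a$, and $M_o=(M_{ab}o_{ab}/\pi_{ab})$. Then $Q=y^\top M_Oy$ and $\|M_o\|_+\le4\beta$.

The derivative of $(M_o)_{ab}$ in a direction $z$ is at most $4c_p^{-2}|M_{ab}|(|z_a|+|z_b|)$ in absolute value. Hence the multi-affine map $o\mapsto(M_o,M_o\mu)$ is $C\beta$-Lipschitz, with the Frobenius norm on its first component. Moreover,
$$(M_O\mu)_a=\frac{O_a}{\pi_a}\Big\{(M\mu)_a+\sum_{b\ne a}M_{ab}\mu_b\Big(\frac{O_b}{\pi_b}-1\Big)\Big\},$$
so admissibility gives
$$E\{\|M_Oe_a\|^2+(M_O\mu)_a^2\}\le C\|Me_a\|^2/c_p^2. \tag{A.4}$$
Let $f(o)^2=\|M_o\|_F^2+\|M_o\mu\|^2$. By (A.4) and (T2), $Ef(O)^2\le Cv^2$ and $\|f(O)\|_{L_q}\le C(v+\sqrt q\beta)$. Applying (T1) conditionally on $O$ bounds $Q-E(Q\mid O)$ as required in (a).

Next, $E(Q\mid O)=g(O)$, where $g(o)=\sum_{a,b}(M_o)_{ab}\Omega_{ab}$ and $\Omega=\mathrm{cov}(y)+\mu\mu^\top$. Its derivatives are
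$$\partial_ag(o)=\pi_a^{-1}\Big\{M_{aa}\Omega_{aa}+2\sum_{b\ne a}M_{ab}\Omega_{ab}\,o_b/\pi_b\Big\}.$$
We have $|\Omega_{ab}|\le C$. Admissibility and $\|\mathrm{cov}(y)\|\le C$ give $|\sum_bM_{ab}\Omega_{ab}|\le C\|Me_a\|$. Consequently
$$\sum_a\pi_aE\{\partial_ag(O)\}^2\le Cv^2,\qquad\|\nabla g\|_\infty+\|\nabla^2g\|_+\le C\beta .$$
The vector with entries $(o_a-o_a')\partial_ag(o)$ is multi-affine and $C\beta$-Lipschitz in $(o,o')$. At two independent masks, its expected squared norm is at most $Cv^2$. Now (T2) and (T3) give $\|g-Eg\|_{L_q}\le C\sqrt q(v+\sqrt q\beta)$. This proves (a). The same calculations show that $\mathrm{var}(Q)\le Cv^2$.

For (b), rescale so that $\mathrm{var}(Q)=1$. Then $Cv\beta\to0$ and $C\beta\to0$. Let $\chi(o)=\mathrm{var}(y^\top M_oy)$. Its square root is an $L_2$ norm of a multi-affine map and is $C\beta$-Lipschitz by (T1). Since $E\chi(O)\le1$, (T2) yields $\chi(O)-E\chi(O)\to_p0$.

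Given $O$, apply Lemma 2 to $Q-g(O)$, with $A=\Psi^\top M_O\Psi$ and $u=2\Psi^\top M_O\mu$. The parameters $\beta$ and $w$ of that lemma are at most $C\beta$ and $Cf(O)$. Apply it also to $g(O)-Eg$, with $\xi_a=O_a-\pi_a$. We obtain
$$Ee^{\mathrm it(Q-EQ)}=e^{-t^2E\chi/2}\,Ee^{\mathrm it(g-Eg)}+o(1)=e^{-t^2\{E\chi+\mathrm{var}(g)\}/2}+o(1).$$
As $E\chi+\mathrm{var}(g)=1$, this proves (b). ∎

Lemmas 1 and 3 and (A.1) give, for either fold,
$$\|x^\top S\|_{L_q}\le C(\sqrt q+qs)\|x\|_D/c_p,\qquad \|\widehat J_{rr}-J_{rr}\|_{L_q}\le C(\sqrt q+qs)v_r. \tag{A.5}$$

**Lemma 4.** *For each fold $f$ there are random variables $\nu_r$, with $\|\nu_r\|_{L_q}\le C\zeta v_r$ for $q\le s^{-2}$, such that on $\mathcal P_f$,*
$$\sup_{\vartheta\in[-1,1]^m}|\widetilde S_r(\vartheta)-S_r(\vartheta)|+|\widetilde J_{rr}-\widehat J_{rr}|\le\nu_r .$$

*Proof.* The matrices of these forms are dominated entrywise by $|H|^\top G_r^\top\{|F|+G(\mathbf 1)|L|\}$. Let $M$ be its symmetric part. Then $\|M\|_+\le C$ and $\sum_{a,b}M_{ab}\le CmT$. We may take
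$$\nu_r=C\zeta(s/d)\sum_aw_aY_a^2,\qquad w_a=\sum_b(M_O)_{ab}\le C/c_p^2 .$$
Given $O$, (T1) bounds the $L_q$ norm of $\sum_aw_aY_a^2$ by $C(\sum_aw_a+q/c_p^2)$.

Also, $(\sum_aw_a)^{1/2}$ is the Frobenius norm of the array $\{(M_{ab}/\pi_{ab})^{1/2}o_{ab}\}$ at $o=O$. This array is multi-affine and $(C/c_p)$-Lipschitz. By (T2), $\|\sum_aw_a\|_{L_q}\le C(mT+q/c_p^2)$. Finally, $q/c_p^2\le mT$ and $(s/d)mT\le v_r$. ∎

### A.3 The Pilot Estimator

In this subsection all forms use fold 1. Let $\delta=\check\theta-\theta$ and $\delta^0=J^{-1}S$. Let $\mathcal H$ be the $\sigma$-field generated by the innovations, the labels and $O^{(1)}$. Then $\delta$ is $\mathcal H$-measurable and $\|\delta\|_\infty\le2$.

**Lemma 5.** *There is $\mathcal A\in\mathcal H$ with $P(\mathcal A)\to1$ such that*
$$E(\|\delta\|_D^21_{\mathcal A})\le C\rho^2,\qquad E(\|\delta-\delta^0\|_D^21_{\mathcal A})\le C\Delta^c\rho^2 .$$

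*Proof.* Put $B=\widehat J-J$. We first show that, with $\alpha=C\Delta^{1/4}$ and probability tending to one,
$$|x^\top Bz|\le\alpha\max(\|x\|_D,\rho)\max(\|z\|_D,\rho)\quad\text{for all }x,z\in[-2,2]^m. \tag{A.6}$$
By scaling, it suffices to treat $x,z$ in $\mathcal K=\{x:\|x\|_\infty\le2,\ \|x\|_D\le\rho\}$.

Let $\tau=\Delta^{2/3}$. By (A.1), a vector in $\mathcal K$ has at most $ms^2/\tau^2\le\tau m$ entries exceeding $\tau$ in absolute value. It is thus the sum of a *flat* vector in $\mathcal K\cap[-\tau,\tau]^m$ and a *sparse* vector in $\mathcal K$ with at most $\tau m$ nonzero entries.

A symmetric convex body of dimension $k$ has a $1/4$-net, in its own norm, with at most $9^k$ points. The supremum of a bilinear form over two such bodies is at most twice its maximum over the nets. We apply Lemma 3(a), Lemma 1(b) and Markov's inequality on these nets.

- If one argument is flat, there are at most $81^m$ pairs. Taking $q=6m$ gives the bound $C\tau(\sqrt m\rho/c_p+m/c_p^2)\le C\tau\rho^2$.
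- If both are sparse, there are at most $(9e/\tau)^{2\tau m}$ pairs, counting all supports. Taking $q=8\tau m\log(e/\tau)$ gives the bound $C\{\tau\log(e/\tau)\}^{1/2}\rho^2$.

The failure probability is at most $3e^{-\tau m}$, and $\tau m\ge m^{1/3}$. This proves (A.6). Let $\mathcal A$ be the intersection of this event with $\mathcal P_1$.

Applying (A.5) with $x=(J^\top)^{-1}e_r$ gives $\|\delta_r^0\|_{L_4}\le Cs_r$. Put $\delta^1_r=\delta_r^01\{|\delta_r^0|\le1-\kappa\}$. Then $\theta+\delta^1\in[-1,1]^m$, and
$$E\|\delta^0\|_D^2\le C\rho^2,\qquad E\|\delta^0-\delta^1\|_D^2\le C\sum_rD_rs_r^4\le Cs^2\rho^2 .$$
Define
$$\mathcal R=\|J(\delta^0-\delta^1)\|_{D^{-1}}+\|\nu\|_{D^{-1}}+\alpha(\rho+\|\delta^1\|_D).$$
By Lemmas 1(a) and 4, $E\mathcal R^2\le C\Delta^{1/2}\rho^2$.

For $\vartheta\in[-1,1]^m$, write $u=\vartheta-\theta-\delta^1$, so that $\|u\|_\infty\le2$. We have $S(\vartheta)=J(\delta^0-\delta^1)-B\delta^1-\widehat Ju$. Hence, on $\mathcal A$,
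$$|x^\top\widetilde S(\vartheta)+x^\top\widehat Ju|\le\mathcal R(\|x\|_D+\rho)\quad\text{whenever }\|x\|_\infty\le1. \tag{A.7}$$
The objective in (3.2) equals $\max_{\|x\|_\infty\le1}\{x^\top\widetilde S(\vartheta)-\|x\|_D^2/2\}$. By (A.7), its value at $u=0$ is at most $\mathcal R^2/2+\mathcal R\rho$.

Choose $c_J=1/C\le1/2$ such that $x^\top Jx\ge c_J\|x\|_D^2$ for all $x$. Eventually $\alpha\le c_J/4$. At $\vartheta=\check\theta$, take $x=-c_Ju$. By (A.6) and (A.7), the objective there is at least
$$c_J^2\|u\|_D^2/4-\alpha\rho^2-\mathcal R(\|u\|_D+\rho).$$
Since $\alpha\rho\le\mathcal R$, comparing the two values gives $\|\delta-\delta^1\|_D^2\le C(\mathcal R^2+\mathcal R\rho)$ on $\mathcal A$. Taking expectations proves both claims. ∎

The next lemma shows that a small set of rows has little influence on $S$.

**Lemma 6.** *Let $I$ be a set of rows. Let $S^\circ$ be the conditional expectation of $S$ given the innovations, labels and indicators of the rows outside $I$. Then $E\|S-S^\circ\|_{D^{-1}}^2\le C|I|/c_p^2$.*

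*Proof.* Let $M=M^r$ be the symmetric part of $M(e_r)$, and put $\iota_a=\|Me_a\|^2/c_p^2$.

Setting $O_a$ to zero changes $S_r$ by $2Y_a(M_Oy)_a-(M_O)_{aa}Y_a^2$. By conditional fourth moment bounds and (A.4), the mean square of this change is at most $C\iota_a$.

Setting an innovation $\varepsilon_n$ to zero changes $S_r$ by $\varepsilon_n\sum_a\Psi_{an}\{M_O(2y-\varepsilon_n\Psi e_n)\}_a$. Cauchy–Schwarz with weights $|\Psi_{an}|$ bounds its mean square in the same way by $C\sum_a|\Psi_{an}|\iota_a$.

The Efron–Stein inequality, applied conditionally on the rows outside $I$, now gives
$$E(S_r-S_r^\circ)^2\le\frac C{c_p^2}\sum_aw_a\|M^re_a\|^2,\qquad w_a=1\{a\text{ lies in }I\}+\sum_{n\text{ in }I}|\Psi_{an}| .$$
By (A.2), $\sum_aw_a\le C|I|mT$. Direct calculation gives
$$\sum_rd_r\|G_r^\top u\|^2=2\|u\|^2,\qquad \sum_rd_r\|G_re_a\|^2\le2\omega .$$
Since $\|(F-GL)e_a\|\le C$ and $He_a$ has at most two nonzero entries, it follows that $\sum_rd_r\|M^re_a\|^2\le C$. Dividing by $D_r=mT/d_r$ and summing over $r$ proves the lemma. ∎

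### A.4 The Effect of the Pilot on the Second Step

Define $\Upsilon_r=\sum_{r'\ne r}\widehat J^{(2)}_{rr'}\delta_{r'}$.

**Lemma 7.** *(a) $E(|\Upsilon_r|1_{\mathcal A})\le C\Delta^cv_r$ for every $r$.*

*(b) If $s^2\log m\le1$, then $\max_r|\Upsilon_r|/v_r=O_p(C\sqrt{\log m})$.*

*Proof.* The assumptions are invariant under transposition, so it suffices to treat a row node $i$.

*Step 1: decomposition.* Put $\bar Y_a=2Y_a1\{\ell_a=2\}$ and $Z_a=\bar Y_aR_a/p_a$. Given $\mathcal H$, the $Z_a$ are independent with means $\bar Y_a$.

For an array $u$, let $U_{jt}(u)$ and $V_{jt}(u)$ be the $(i,j,t)$ entries of $G_iHu$ and $G_jLu$. Then $U$ involves only the neighbors of row $i$, while $V$ involves only row $i$. Write $V_{jt}(u)=\sum_b\Pi_{jt,b}u_b$, where $\|\Pi\|_+\le C$. With $\bar U=U(\bar Y)$ and $\bar V=V(\bar Y)$,
$$\Upsilon_i=\underbrace{\sum_{j,t}\delta_j\bar U_{jt}\bar V_{jt}}_{\Upsilon^0}+\underbrace{\sum_{j,t}\delta_jU_{jt}(Z-\bar Y)V_{jt}(Z)}_{\Upsilon'}+\underbrace{\sum_{j,t}\delta_j\bar U_{jt}V_{jt}(Z-\bar Y)}_{\Upsilon''}.$$
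The last two terms can be written as
$$\Upsilon'=\sum_{k,j,t}\delta_jW_{1ik}(Z-\bar Y)_{kjt}\sum_b\Pi'_{jt,b}Z_b,\qquad\Upsilon''=\sum_b\Big(\frac{R_b}{p_b}-1\Big)\bar Y_bg_b. \tag{A.8}$$
Here $b$ runs over the cells of row $i$, $\sum_b|\Pi'_{jt,b}|\le4$, and $g_b=\sum_{j,t}\Pi_{jt,b}\delta_j\bar U_{jt}$.

Call a random vector $X$ *sub-Gaussian* if $\|u^\top X\|_{L_q}\le C\sqrt q\|u\|$ for all $u$ and $q$. The vector $\bar Y-\mu$ is sub-Gaussian, being the sum of $\mu$ with independent random signs and a masked version of $2\Psi\varepsilon$. Since $\|G_r\|=d_r^{-1/2}$, so are $(\sqrt{d_i}\,\bar U_{jt})_{j,t}$ and, for each $j$, $(\sqrt{d_j}\,\bar V_{jt})_t$. When $T=1$, the mean of $\bar V_{jt}$ need not vanish, and we use $d_j\le\omega$.

*Step 2: proof of (b).* A sub-Gaussian vector $X\in\mathbb R^k$ satisfies, with probability at least $1-e^{-x}$,
$$\|X\|^2\le C(k+x),\qquad\|X\|_4^4\le C(k+x^2). \tag{A.9}$$
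To see this, take a union bound over supports and nets. It bounds the sum of the $n$ largest squared entries by $C\{n\log(ek/n)+x\}$, simultaneously for all $n$. The $n$th largest squared entry is then at most $C\{\log(ek/n)+x/n\}$, which gives (A.9).

We take $x=3\log m$, so that (A.9) holds for all the above vectors and all $(i,j)$ with probability tending to one. By Cauchy–Schwarz,
$$|\Upsilon^0|\le\Big(\max_jd_j\sum_t\bar V_{jt}^2\Big)^{1/2}\Big(\sum_j\frac{\delta_j^2}{d_j}\Big)^{1/2}\|\bar U\|\le C\sqrt{T\log m}\,\frac{\|\delta\|_D}{\sqrt{mT}}\sqrt{D_i}.$$
By Lemma 5, this is $O_p(C\sqrt{\log m})\,v_i$, uniformly in $i$.

Next, $\|g\|_4\le C\|\bar U\|_4\le C(mT)^{1/4}d_i^{-1/2}$, and row $i$ of $\bar Y$ has $\ell_4$ norm at most $C(mT)^{1/4}$. Hence $\sum_b\bar Y_b^2g_b^2\le CD_i$. Hoeffding's inequality, given $\mathcal H$, yields $|\Upsilon''|\le Cv_i\sqrt{\log m}$ for all $i$ with probability tending to one.

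Finally, condition on $\mathcal H$ and on row $i$ of $Z$. Then $\Upsilon'$ is a sum of independent centered terms with multipliers $\delta_j\in[-2,2]$. Its conditional $L_q$ norm is convex in the multipliers. Each sub-sum is a conditional expectation of the full sum. Splitting $\delta$ into its positive and negative parts therefore gives
$$\|\Upsilon'\|_{L_q}\le4\Big\|\sum_{j,t}U_{jt}(Z)V_{jt}(Z)-\sum_{j,t}U_{jt}(\bar Y)V_{jt}(Z)\Big\|_{L_q}.$$
Both sums have the form $Q\{M(e_i,z)\}$, where $z$ is the indicator of the column nodes. The first uses the mask $O^{(2)}$. The second uses $O^{(2)}$ in row $i$ and $1\{\ell_a=2\}$ elsewhere. Their means are equal, so Lemma 3 gives $\|\Upsilon'\|_{L_q}\le C(\sqrt q+qs)v_i$. Taking $q=\log m$ completes (b).

*Step 3: the terms $\Upsilon'$ and $\Upsilon''$ in (a).* By (A.8) and Cauchy–Schwarz, $E(\Upsilon'^2+\Upsilon''^2\mid\mathcal H)\le Cc_p^{-2}\sum_j\delta_j^2w_j$, where
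$$w_j=\sum_{k,t,b}W_{1ik}^2|\Pi'_{jt,b}|\bar Y_{kjt}^2\bar Y_b^2+\sum_{t,b}|\Pi_{jt,b}|\bar U_{jt}^2\bar Y_b^2,\qquad\|w_j\|_{L_2}\le CT/d_i .$$
Moreover $\sum_j\delta_j^2w_j\le2\|\delta\|\|w\|$. By (A.1) and Lemma 5, $E(\|\delta\|^21_{\mathcal A})\le Cms^2$. Therefore
$$c_p^{-2}E\Big(1_{\mathcal A}\sum_j\delta_j^2w_j\Big)\le Cs\,v_i^2, \tag{A.10}$$
which is the bound required for these two terms.

*Step 4: the term $\Upsilon^0$ in (a).* Write $\Upsilon^0=X^\top\delta$, where $X_j=\sum_t\bar U_{jt}\bar V_{jt}$ and $X$ vanishes at row nodes. Since $\|X_j\|_{L_2}\le CT(d_id_j)^{-1/2}$, we have $E\|X\|_{D^{-1}}^2\le Cv_i^2/\rho^2$. By Lemma 5, replacing $\delta$ by $\delta^0$ costs at most $C\Delta^cv_i$ in mean on $\mathcal A$. It remains to bound $X^\top J^{-1}S$, where $S=S^{(1)}$.

Define
$$\psi=\sum_{u,w\ge0}\binom{u+w}u\kappa_1^u\kappa_2^wW_1^u,\qquad I=\{k:\psi_{ik}+(W_1\psi)_{ik}>\Delta^{1/2}/d_i\}.$$
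The set $I$ contains $i$ and its neighbors. The row sums of $\psi$ are at most $1/(1-\kappa)$, so $|I|\le Cd\Delta^{-1/2}\le Cm\Delta^{1/2}$.

Let $X^\circ$ be $X$ computed with the innovations of the rows outside $I$ set to zero. By (A.2), an innovation in row $k$ has coefficient at most $C(W_1\psi)_{ik}$ in $\bar U_{jt}$, and at most $C\psi_{ik}/d_j$ in $\bar V_{jt}$, in absolute value. In both cases the absolute coefficients sum to at most $C$. The deleted parts thus have $L_4$ norms at most $C\Delta^{1/4}d_i^{-1/2}$ and $C\Delta^{1/4}d_j^{-1/2}$. Together with Lemma 6, this gives
$$E\|X-X^\circ\|_{D^{-1}}^2\le C\Delta^{1/2}v_i^2/\rho^2,\qquad E\|S-S^\circ\|_{D^{-1}}^2\le C\Delta^{1/2}\rho^2 .$$
Hence $E|X^\top J^{-1}S-X^{\circ\top}J^{-1}S^\circ|\le C\Delta^{1/4}v_i$.

The vector $X^\circ$ depends only on variables in the rows of $I$, so it is independent of $S^\circ$. By Jensen's inequality and (A.5), $E(x^\top S^\circ)^2\le C\|x\|_D^2/c_p^2$ for every fixed $x$. Conditioning on $X^\circ$ gives
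$$E(X^{\circ\top}J^{-1}S^\circ)^2\le Cc_p^{-2}E\|X^\circ\|_{D^{-1}}^2\le Cv_i^2/m .$$
This completes (a). ∎

### A.5 Proofs of Theorems 1 and 2 and Corollary 1

All forms now use fold 2. Since $\widetilde S_r$ is affine, expression (3.3) equals $\theta_r+\widetilde S_r(\vartheta)/\widetilde J_{rr}$, where $\vartheta$ is $\check\theta$ with its $r$th entry replaced by $\theta_r$. This $\vartheta$ lies in $[-1,1]^m$. By Lemma 4, on $\mathcal P_2$ the expression therefore equals
$$\theta_r+\frac{S_r-\Upsilon_r+\nu_r'}{\widetilde J_{rr}},\qquad|\nu_r'|\le\nu_r. \tag{A.11}$$

**Proof of Theorem 1.** Work on $\mathcal A'=\mathcal A\cap\mathcal P_2$, and put $x_r^0=S_r/J_{rr}$. By (A.5) and Lemmas 1(a) and 4, both $x_r^0$ and $(\widetilde J_{rr}/J_{rr}-1)1_{\mathcal A'}$ have $L_2$ norm at most $Cs_r$.

If $\widetilde J_{rr}\ge J_{rr}/2$, then (A.11) gives
$$|\widehat\theta_r-\theta_r-x_r^0|\le\frac{C(|\Upsilon_r|+\nu_r)}{D_r}+2|x_r^0|\,\Big|\frac{\widetilde J_{rr}}{J_{rr}}-1\Big|+\frac{(x_r^0)^2}{1-\kappa},$$
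where the last term accounts for the projection. The rest of $\mathcal A'$ has probability at most $Cs_r^2$, and there the left side is at most $2+|x_r^0|$. By Lemmas 4 and 7(a),
$$E\big(|\widehat\theta_r-\theta_r-S_r/J_{rr}|\,1_{\mathcal A'}\big)\le C\Delta^cs_r\quad\text{for every }r. \tag{A.12}$$

Put $x_r=\eta_r/J_{rr}$. By Lemma 1 and (A.5), the three quantities $V_\eta$, $\|x\|_D^2/c_p^2$ and $\sum_r\eta_r^2s_r^2$ agree up to factors $C$. This gives the bounds on $V_\eta$. By (A.12) and the condition on $\eta$,
$$\eta^\top(\widehat\theta-\theta)=x^\top S+o_p(V_\eta^{1/2}).$$
For the form $x^\top S$, Lemma 1(b) and (A.1) give $v\beta/V_\eta\le Cs$. Lemma 3(b) completes the proof. ∎

**Proof of Theorem 2.** Take $q=\log m$ in (A.5) and Lemma 4, and use Lemma 7(b). This gives
$$\max_r\frac{|S_r|+|\Upsilon_r|+\nu_r+|\widetilde J_{rr}-J_{rr}|}{v_r}=O_p(C\sqrt{\log m}).$$
Now $v_r/J_{rr}\le Cs_r$ and $Cs\sqrt{\log m}\to0$. Hence, with probability tending to one, $\widetilde J_{rr}\ge J_{rr}/2$ for all $r$. The claim follows from (A.11), since projection cannot increase the error. ∎

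**Proof of Corollary 1.** Define the seminorm $\mathcal N$ by $\mathcal N(A)^2=\sum_{a<b}(A_{ab}+A_{ba})^2Z_a^2Z_b^2$. Assumption 3 gives $\widehat V_r=\{1+o_p(1)\}\mathcal N(\widehat M)^2$. Let $M$ be the symmetric part of $M(e_r)$.

Consider the expansion used for (A.3). The term of degree zero is $y^\top My$, with variance at most $CD_r$. The term of degree one is $\sum_a(O_a/\pi_a-1)Y_a\{2(My)_a-M_{aa}Y_a\}$, with variance at most $CD_r/c_p$. The term of degree two has variance $\{1+O(c_p)\}E\mathcal N(M)^2$. Thus $E\mathcal N(M)^2/\mathrm{var}(S_r)\to1$ by Lemma 1(c).

Next use Cauchy–Schwarz as in Lemma 6, together with $\|M\|_+\le C$. Resampling $O_a$ changes $\mathcal N(M)^2$ by an amount with mean square at most $C\|Me_a\|^2/c_p^6$. For $\varepsilon_n$ the bound is $C\sum_a|\Psi_{an}|\|Me_a\|^2/c_p^6$. By (T3),
$$\mathrm{var}\{\mathcal N(M)^2\}\le CD_r/c_p^6=Cs_r^2v_r^4 .$$

Finally, $M(e_r)-\widehat M=(\widehat\theta_r-\theta_r)M(e_r,e_r)+M(e_r,\delta')$, where $\delta'$ is $\delta$ restricted to nodes of the other type. The first term has seminorm $O_p(Csv_r)$. For $r=i$, the squared seminorm of the second has conditional mean at most $Cc_p^{-2}\sum_j\delta_j^2w_j$ given $\mathcal H$, which is controlled by (A.10). Column nodes are symmetric.

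Hence $\widehat V_r/\mathrm{var}(S_r)\to_p1$. Since $\widetilde J_{rr}/J_{rr}\to_p1$, the claim follows from Theorem 1 with $\eta=e_r$. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** As in Dalle and De Castro (2021), we compute divergences conditionally on the mask. We choose hypotheses with equal marginal variances, so that only pairs of observed cells carry information.

By symmetry, let $\mathcal S$ consist of row nodes. For $0<h\le\kappa$, let $\theta^0$ equal $h$ on $\mathcal S$ and zero elsewhere. For $r\in\mathcal S$, let $\theta^r$ be $\theta^0$ with the sign of entry $r$ reversed.

There are no links within $\mathcal S$, so under each hypothesis $G^2=0$ and $y_t=\varepsilon_t+G\varepsilon_{t-1}$. The covariance matrices $\Sigma^r=\Psi^r(\Psi^r)^\top$ of $y$ have three properties.

1. Their diagonals coincide. Indeed, $\mathrm{var}(Y_{ijt})=1+h^2d_i^{-1}1\{i\in\mathcal S\}$.
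2. Their eigenvalues lie in $[1/C,C]$. For the lower bound, the square block of $\Psi^r$ acting on $\varepsilon_0,\dots,\varepsilon_T$ has the form $\mathrm{Id}+N$, with $N^2=0$ and $\|N\|\le C$. Its inverse is $\mathrm{Id}-N$.
3. We have $\|\Sigma^r-\Sigma^0\|_F^2\le C\|\Psi^r-\Psi^0\|_F^2\le Ch^2mT/d_r$.

For centered normal laws with covariance eigenvalues in $[1/C,C]$, the Kullback–Leibler divergence is at most $C$ times the squared Frobenius distance of the covariances. Principal submatrices inherit the eigenvalue bounds. The laws $P_r$ of the observed data therefore satisfy
$$\mathrm{KL}(P_r\|P_0)\le C\sum_{a\ne b}p_ap_b(\Sigma^r_{ab}-\Sigma^0_{ab})^2\le Ch^2/s_r^2 .$$

Take $h$ to be the threshold in the theorem. For small $c_1$, all these divergences are at most $0.1\log(1+|\mathcal S|)$. Distinct hypotheses are at distance $2h$ in the maximum norm on $\mathcal S$, so an estimator with error below $h$ identifies the hypothesis.

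If $|\mathcal S|\ge2$, Fano's inequality gives an error probability of at least $0.9-\log2/\log3>1/4$. If $|\mathcal S|=1$, Pinsker's inequality gives at least $\{1-(0.05\log2)^{1/2}\}/2>1/4$. ∎

**Proof of Corollary 2.** Theorems 1 and 2 hold along arbitrary sequences of models, so they give the uniform upper bounds. For the lower bound in (a), take $\mathcal S=\{r\}$ in Theorem 3.

For (b), ignore the directions of the links. The row network then has average degree at most $2d$. By Turán's theorem, it contains a set $\mathcal S$ without internal links of size at least $N_1/(2d+1)\gtrsim m^{c_2}$. Theorem 3 applied to this set gives the claim. ∎
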